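# Proper Agnostic Learning of Multi-index Models with Queries: The Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study proper agnostic learning under the Gaussian distribution when the learner may query the labels. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis showed that halfspaces and ReLUs can be learned in this model to error $\mathrm{opt}+\epsilon$ in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/\epsilon)}$. Their learners reduce the dimension and then search exhaustively. Such a reduction can be forced to keep $\Omega(1/\epsilon^2)$ dimensions, which suggests that the right exponent is $1/\epsilon^2$.

We show that it is $1/\epsilon$. Our main result is a proper agnostic query learner for multi-index models with running time $\mathrm{poly}(d)\,2^{\widetilde O(1/\epsilon)}$. It applies to halfspaces, functions of a constant number of halfspaces, ReLU networks of constant size, and Lipschitz single-index models. Under the conjectured time–signal trade-off for tensor PCA, time $\mathrm{poly}(d)\,2^{(1/\epsilon)^{1-c}}$ is impossible for every $c>0$, even for one halfspace or one ReLU.

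## 1 Introduction

**Agnostic Learning with Queries.** An agnostic learner receives arbitrary labels and must predict them almost as well as the best function in a given class. For Gaussian halfspaces and random examples, this takes time $d^{\mathrm{poly}(1/\epsilon)}$ [KKMS08], and Statistical Query algorithms need $d^{\Omega(1/\epsilon^2)}$ [DKPZ21]. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [DKKTZ23] showed that queries remove $\epsilon$ from the exponent of $d$. Their result covers a broad family of *multi-index models*, which are functions of a few linear forms.

**Proper Learning via Dimension Reduction.** A learner is *proper* if its hypothesis lies in the class. The proper learners of [DKKTZ21, DKKTZ23, TV26] share one plan. They find a subspace $V$ such that averaging any concept over $V^\perp$ costs at most $\epsilon$ in correlation with the labels. They then search a net of the concepts on $V$. For halfspaces, the search takes time $2^{\widetilde O(\epsilon^{-6})}$ in the first two works and $2^{\widetilde O(\epsilon^{-2.5})}$ in the third.

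This plan cannot take the exponent below $1/\epsilon^2$. Let $y=d^{-1/2}\sum_iH_3(x_i)$, where $H_3$ is the normalized cubic Hermite polynomial. Each halfspace $-\mathrm{sign}(x_i)$ has correlation $\Theta(d^{-1/2})$ with $y$. If $\dim V\le d/4$, some $e_i$ has a projection of length at most $1/2$ on $V$. Averaging over $V^\perp$ then shrinks the $i$-th correlation by a factor of at least $8$. For $d$ a small multiple of $1/\epsilon^2$, this forces $\dim V=\Omega(1/\epsilon^2)$.

**This Work: Beyond Exhaustive Search.** On the hardness side, [DKKTZ23] rule out proper learning in time $\mathrm{poly}(d/\epsilon)$ under the Small-Set Expansion hypothesis, but do not identify an exponent. Improvements so far have come from shrinking $V$. We ask about the search itself.

**Question 1.1.** *Can a proper query learner beat exhaustive search over the directions that influence the labels? What is the optimal exponent of $1/\epsilon$?*

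### 1.1 Our Results

**Problem Definition.** An adversary fixes $y:\mathbb R^d\to\mathbb R$, and the learner may evaluate $y$ at any point. Norms of functions are taken under $\mathcal N(0,I)$, and $\|\cdot\|$ is the $L_2$ norm. A *$k$-frame* is a $d\times k$ matrix $W$ with orthonormal columns. A *link* $g:\mathbb R^k\to\mathbb R$ and a frame define the model $g_W(x)=g(W^\top x)$. Its loss is $\|y-g_W\|^2$, which is four times the 0-1 loss in the Boolean case.

We measure smoothness with the Ornstein–Uhlenbeck operator
$$T_\rho f(x)=\mathbf E_{z\sim\mathcal N(0,I)}f(\bar\rho x+\rho z),\qquad \bar\rho=\sqrt{1-\rho^2}.$$

**Theorem 1.2 (Proper Agnostic Query Learner).** *Let $\epsilon,\rho\in(0,1/2)$, $k\le d$ and $\ell=\ln(2k/(\epsilon\rho))$. Let $\mathcal G$ be a finite list of links on $\mathbb R^k$, each satisfying $\|g\|_4\le1$ and $\|g-T_\rho g\|\le\epsilon$. Given query access to any $y$ with $\|y\|_4\le1$, an algorithm running in time*
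$$\mathrm{poly}(d,|\mathcal G|)\cdot\exp\big(O(k^5\ell^3/\epsilon)\big)$$
*outputs $\hat g\in\mathcal G$ and a $k$-frame $\widehat W$ such that, with probability at least $0.9$,*
$$\|y-\hat g_{\widehat W}\|^2\le\min_{g\in\mathcal G}\inf_W\|y-g_W\|^2+O(\epsilon).$$

The smoothness parameter $\rho$ enters the exponent only through its logarithm.

**Concrete Applications.** Taking $\mathcal G$ to be a net of links gives the following.

**Corollary 1.3 (Boolean Concepts).** *Halfspaces are properly agnostically learnable with queries in time $\mathrm{poly}(d)\,2^{\widetilde O(1/\epsilon)}$. Intersections of $k$ halfspaces take time $\mathrm{poly}(d)\,2^{\widetilde O(k^5/\epsilon)}$. Arbitrary functions of $k$ halfspaces cost a further factor $2^{O(2^k)}$.*

**Corollary 1.4 (Real-valued Concepts).** *If $\|y\|_4=O(1)$, the following classes are properly agnostically learnable with queries in time $\mathrm{poly}(d)\,2^{\widetilde O(1/\epsilon)}$:*

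- *ReLUs, and ReLU networks of any fixed architecture, with weight vectors and biases of norm $O(1)$;*
- *single-index models $g(w\cdot x)$ with $|w|\le1$ and an unknown $1$-Lipschitz link satisfying $|g(0)|\le1$.*

| Class | Earlier proper learners | This work |
|---|---|---|
| Halfspace | $\mathrm{poly}(d)\,2^{\widetilde O(\epsilon^{-6})}$ with queries [DKKTZ23]; $d^{O(\epsilon^{-2})}+2^{\widetilde O(\epsilon^{-2.5})}$ without [TV26] | $\mathrm{poly}(d)\,2^{\widetilde O(1/\epsilon)}$ |
| Functions of $O(1)$ halfspaces | $d^{\widetilde O(\epsilon^{-2})}+2^{\widetilde O(\epsilon^{-2.5})}$ without queries [TV26] | $\mathrm{poly}(d)\,2^{\widetilde O(1/\epsilon)}$ |
| ReLU | $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/\epsilon)}$ with queries [DKKTZ23] | $\mathrm{poly}(d)\,2^{\widetilde O(1/\epsilon)}$ |

**Optimality of the Exponent.** In *tensor PCA* [RM14], one must distinguish $\mathbf T=\mathbf G$ from $\mathbf T=\lambda v^{\otimes3}+\mathbf G$. Here $\mathbf G\in(\mathbb R^n)^{\otimes3}$ has independent standard Gaussian entries and $v$ is uniform in $\{\pm n^{-1/2}\}^n$.

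For $\lambda=n^{1/2+\gamma}$ with $0<\gamma<1/4$, the best known algorithms take time $\exp(\widetilde O(n^{1-4\gamma}))$ [BGL17, WEM19]. Low-degree lower bounds match this trade-off, and it is conjectured to be optimal [KWB19]. We need only the following consequence of that conjecture.

**Hypothesis 1.5.** *For every $c>0$ there is $\gamma\in(0,1/4)$ such that no algorithm running in time $2^{O(n^{1-c})}$ solves tensor PCA at $\lambda=n^{1/2+\gamma}$ with error probability $o(1)$.*

**Theorem 1.6 (Hardness).** *Assume Hypothesis 1.5 and let $c\in(0,1)$. No proper agnostic query learner for halfspaces runs in time $\mathrm{poly}(d)\,2^{(1/\epsilon)^{1-c}}$. The same holds for $\{\mathrm{ReLU}(w\cdot x):|w|\le1\}$ with labels satisfying $\|y\|_4\le1$.*

**Discussion.** Our results concern running time as a function of $\epsilon$. We bound the number of queries only by the running time, whereas the proper learners of [DKKTZ23] make $\mathrm{poly}(d/\epsilon)$ queries. We have not optimized the dependence on $k$.

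## 2 Technical Overview

We give a polynomial-time randomized procedure that succeeds with probability $2^{-\widetilde O(1/\epsilon)}$, and then repeat it. Equivalently, the procedure may guess $\widetilde O(1/\epsilon)$ bits about an optimal solution. We describe it for $k=1$, ignore logarithms, and set $t=1/\epsilon$.

The procedure keeps a subspace $V$ and a guess for the projection of the optimal vector $w^*$ on $V$. Let $u$ be the unknown unit direction of the rest of $w^*$. The correlation with the labels splits by degree in $u$:
$$F_0+F_1(u)+F_2(u)+F_{\ge3}(u).$$
Suppose that $n$ guessed bits always buy $n$ new directions capturing an $n/t$ fraction of the squared length of $u$. Then $\widetilde O(t)$ bits determine $w^*$. We show that either this rate is available, or a *random* replacement for $u$ is almost as good as $u$. In the second case the procedure succeeds without locating $w^*$.

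### 2.1 Normalized Influences

We divide the contribution of each Hermite term to the influence matrix by its degree in $V^\perp$. The resulting matrix $J$ has trace at most one and can be estimated with queries. In total, $\widetilde O(t)$ additions to $V$ keep all its eigenvalues below $1/t$.

This does not make $V^\perp$ irrelevant. A remaining direction can still change the correlation by $t^{-1/2}=\sqrt\epsilon$. We must gain another factor $t^{-1/2}$ in each of the three terms.

### 2.2 The Linear and Quadratic Terms

The linear term is $b\cdot u$ for a known vector $b$ of length at most $t^{-1/2}$. If it exceeds $1/t$, the direction of $b$ captures a $1/t$ fraction of $u$.

For the quadratic term, a semidefinite program finds the best Gaussian with covariance at most $I/t$. Either this Gaussian does as well as $u$, or the dual solution yields a direction that captures a $1/t$ fraction of $u$. After normalization, a sample from such a Gaussian has higher-order terms of expected size $O(1/t)$.

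### 2.3 The Higher-Order Terms

These terms can have degree $\mathrm{poly}(1/\epsilon)$, so we cannot afford to write them down. We express their sum as $u^\top Du$ for an unknown matrix $D$ that itself depends on $u$. Since $D$ involves at least one further contraction with $u$, its Frobenius norm is at most $t^{-1/2}$.

Queries let us sample a Gaussian matrix $Z$ whose covariance comes from normalized Hessians of the smoothed labels. Typically $\|Z\|_{\rm op}\lesssim t^{-1/2}$. With probability $e^{-\widetilde O(n)}$, however, $Z$ is this close to $\sqrt n\,D$. For a suitable $n$, its $n$ leading eigenvectors then capture an $n/t$ fraction of $u$.

### 2.4 Hardness of Proper Learning

A Gaussian 3-tensor in $n$ dimensions has Frobenius norm about $n^{3/2}$ and maximum about $\sqrt n$ on the sphere. Once the tensor is encoded in the labels, accuracy $\epsilon=1/n$ therefore detects a spike just above the statistical threshold.

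## 3 Related Work

**Comparison to Prior Work.** From [DKKTZ23] we take the smoothing of labels, the estimation of derivatives by queries, and the use of an influence matrix. Related matrices appear in [DKKTZ21, DMN21]. The general dimension bound of [DKKTZ23] is $O(\Gamma^2k/\epsilon^4)$ for surface area $\Gamma$, so it would lower their stated exponent for halfspaces from $6$ to $4$. Tikhonov and Vasilyan [TV26] reach $2.5$ from random examples by regularized polynomial regression.

Encoding polynomial optimization in the labels is also an idea of [DKKTZ23]. We apply it to a different source problem to obtain a tight exponent.

**Optimization over the Sphere.** Maximizing a tensor up to $\epsilon$ times its Frobenius norm is studied in [FKKV05], and in quantum settings in [BBK+25, JWX26]. The general algorithms there have exponents at least quadratic in $1/\epsilon$. Brandão and Harrow [BH15] approximate norms using nets in operator norm.

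Several of our tools have precedents:

- Lucky Gaussian contractions are used for tensor decomposition in [BKS15, MSS16].
- Our bound on the probability of such luck is the shift argument from the proof of the dual Sudakov inequality [LT91].
- Subag [Sub21] moves along top Hessian eigenvectors to optimize spherical spin glasses.
- Our harmonic potential is an analogue of the potential for the Shapley value [HM89].

## 4 Roadmap, Notation, and Preliminaries

### 4.1 Roadmap

Section 5 defines and estimates normalized influences. Section 6 proves Theorem 1.2 and its corollaries. Section 7 proves Theorem 1.6.

### 4.2 Notation and Preliminaries

**Basic Notation.** We write $|v|$ for Euclidean length, $P_V$ for orthogonal projection, and $x_V=P_Vx$. The positive part of a symmetric matrix $X$ is $X_+$. A *polar factor* of a matrix is a frame obtained by replacing its singular values by $1$. We count arithmetic operations on reals, and charge unit cost for a Gaussian draw or an evaluation of a link.

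**Gaussian Space.** Fix a subspace $V$. Hermite expansion in $x_{V^\perp}$ identifies $f\in L_2$ with a sequence $(f_j)_{j\ge0}$. Here $f_j$ is a symmetric tensor of order $j$ over $V^\perp$ whose entries are functions of $x_V$. With $\|f_j\|^2$ denoting the sum of the squared $L_2$ norms of the entries, we have $\|f\|^2=\sum_j\|f_j\|^2$.

We write $f_j[v]$ for the contraction of one index with a vector, and $f_j[v,v']$ or $f_j[X]$ for the contraction of two. The following identities are standard.

- **(H1)** For $v\in V^\perp$, the component of $\partial_vf$ of order $j-1$ is $\sqrt j\,f_j[v]$.
- **(H2)** If $x^{(s)}$ agrees with $x$ on $V$ and is $s$-correlated with it on $V^\perp$, then $\mathbf E f(x)f(x^{(s)})=\sum_js^j\|f_j\|^2$.
- **(H3)** If $h(x_V,z)$ has components $h_j$ in $z\in\mathbb R^r$, and $U$ is an $r$-frame in $V^\perp$, then $h(x_V,U^\top x)$ has components $U^{\otimes j}h_j$.

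**Fact 4.1.**

1. *(Hypercontractivity [OD14].) A polynomial $p$ of degree $j$ in Gaussian variables satisfies $\|p\|_q\le(q-1)^{j/2}\|p\|_2$ for $q\ge2$.*
2. *(Poincaré.) If $Z\sim\mathcal N(0,X)$, then $\mathbf{Var}\,\phi(Z)\le\|X\|_{\rm op}\mathbf E|\nabla\phi(Z)|^2$.*
3. *(Shifts [LT91].) If $G$ is a standard Gaussian vector and $\mathcal K=-\mathcal K$, then $\Pr[G-e\in\mathcal K]\ge \exp(-|e|^2/2)\Pr[G\in\mathcal K]$.*
4. *(Matrix Khintchine [Buc01].) A centered Gaussian symmetric matrix satisfies $\mathbf E\,\mathrm{tr}Z^{2p}\le(2p-1)!!\,\mathrm{tr}[(\mathbf EZ^2)^p]$ for all integers $p\ge1$.*

## 5 From Queries to Normalized Influences

Until Section 6.4, assume $\|y\|\le1$ and $|y|\le1/\epsilon$. Let $\psi=T_\rho y$, and let $(Y_j)$ be its components relative to $V$.

**Definition 5.1 (Normalized Influences).** Define positive semidefinite operators $J$ on $V^\perp$, and $C$ on the symmetric matrices over $V^\perp$, by
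$$v^\top Jv=\sum_{j\ge1}\|Y_j[v]\|^2,\qquad\langle X,CX\rangle=\sum_{j\ge2}\|Y_j[X]\|^2.$$

Clearly $\mathrm{tr}J\le1$. If $Z$ is a Gaussian symmetric matrix with covariance $C$, and $(e_i)$ is an orthonormal basis of $V^\perp$, then
$$v^\top(\mathbf EZ^2)v=\sum_i\sum_{j\ge2}\|Y_j[v,e_i]\|^2\le v^\top Jv.\tag{1}$$

**Lemma 5.2 (Estimation).** *Given $V$, both $J$ and $C$ can be estimated to Frobenius error $\delta$, with probability $0.9$, in time $\mathrm{poly}(d/(\epsilon\rho\delta))$.*

*Proof.* We have $\int_0^1js^{j-1}ds=1$ for $j\ge1$ and $\int_0^1j(j-1)(1-s)s^{j-2}ds=1$ for $j\ge2$. With derivatives taken along $V^\perp$, (H1) and (H2) give
$$J=\int_0^1\mathbf E\big[\nabla\psi(x)\nabla\psi(x^{(s)})^\top\big]ds,\qquad C=\int_0^1(1-s)\,\mathbf E\big[\nabla^2\psi(x)\otimes\nabla^2\psi(x^{(s)})\big]ds.$$
Differentiating the Gaussian kernel gives
$$\nabla\psi(x)=\frac{\bar\rho}{\rho}\mathbf E_z[y(\bar\rho x+\rho z)z],\qquad\nabla^2\psi(x)=\frac{\bar\rho^2}{\rho^2}\mathbf E_z[y(\bar\rho x+\rho z)(zz^\top-I)].$$
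Thus two queries give an unbiased estimate of either operator, with second moment $\mathrm{poly}(d/(\epsilon\rho))$. Average independent copies, symmetrize, and apply Chebyshev's inequality. ∎

The matrix $J$ changes as $V$ grows. The next lemma limits how often we can add a direction of large normalized influence. Let $\beta_j=\sum_{i=1}^j1/i$ and $\mathcal H(V)=\sum_j\beta_j\|Y_j\|^2$.

**Lemma 5.3 (Harmonic Potential).** *We have $\mathcal H(\{0\})\le\ln(1/\rho^2)$. For every unit $v\in V^\perp$,*
$$\mathcal H(V)-\mathcal H(V+\mathbb Rv)\ge v^\top Jv.$$

*Proof.* The operator $T_\rho$ multiplies the degree-$j$ part by $\bar\rho^j$, and $\beta_j\bar\rho^{2j}\le\sum_{i\ge1}\bar\rho^{2i}/i=\ln(1/\rho^2)$. This proves the first claim.

For the second, use an orthonormal basis of $V^\perp$ containing $v$. Consider a Hermite term of degree $j\ge1$ in $V^\perp$ and degree $i$ in $v$. Its squared norm enters $v^\top Jv$ with weight $i/j$. It enters the left-hand side with weight $\beta_j-\beta_{j-i}\ge i/j$. ∎

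## 6 Properly Learning Multi-index Models

Fix a link $g$ with $\|g\|_4\le1$, and put $F(W)=\langle\psi,g_W\rangle\in[-1,1]$. The main result of this section is the following.

**Proposition 6.1 (A Single Run).** *There is a randomized procedure running in time $\mathrm{poly}(d/(\epsilon\rho))$ with the following property. For every fixed $k$-frame $W^*$, with probability at least $\exp(-O(k^5\ell^3/\epsilon))$, it outputs a $k$-frame $W$ with $F(W)\ge F(W^*)-\epsilon$.*

For a sufficiently large absolute constant $C_0$, set
$$t=\lceil C_0k^2\ell/\epsilon\rceil,\qquad\kappa=\epsilon\rho^2/24,\qquad\delta=1/(4td^2).$$
Frames satisfy $\|W^{\otimes j}-W'^{\otimes j}\|_{\rm op}\le j\|W-W'\|_{\rm op}$, and $j\bar\rho^j\le\rho^{-2}$ for all $j$. So (H3) with $V=\{0\}$ and Cauchy–Schwarz give
$$|F(W)-F(W')|\le\rho^{-2}\|W-W'\|_{\rm op}.\tag{2}$$

### 6.1 Expanding around a Partial Solution

Fix $V$ with $\dim V^\perp\ge2t$, and an integer $1\le r\le k$. Let $A\in\mathbb R^{d\times k}$ have columns in $V$, and let $Q\in\mathbb R^{r\times k}$ satisfy $A^\top A+Q^\top Q=I$. Then $A+UQ$ is a $k$-frame for every $r$-frame $U$ in $V^\perp$.

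The function $h(x_V,z)=g(A^\top x+Q^\top z)$ satisfies $\|h\|_4\le1$ and does not depend on $U$. By (H3),
$$F(A+UQ)=\sum_{j\ge0}F_j(U),\qquad F_j(U)=\langle Y_j,U^{\otimes j}h_j\rangle.$$
The term $F_0$ is constant. Viewing $U$ as a vector in $V^\perp\otimes\mathbb R^r$, write $F_1(U)=\langle B,U\rangle$ and $F_2(U)=\langle U,MU\rangle$.

**Lemma 6.2 (Low-Order Terms).** *Both $B$ and $M$ can be estimated with the guarantee of Lemma 5.2. If $\|J\|_{\rm op}\le1/t$, then $\|B\|_F\le t^{-1/2}$ and $\|M\|_{\rm op}\le t^{-1/2}$.*

*Proof.* Let $x'=x_{V^\perp}$ and let $z$ be an independent Gaussian. Then
$$B=\mathbf E[\psi(x)h(x_V,z)\,x'z^\top],\qquad M=\tfrac12\mathbf E\big[\psi(x)h(x_V,z)\,(x'x'^\top-P_{V^\perp})\otimes(zz^\top-I)\big].$$
One query gives an unbiased estimate of $\psi(x)$. The resulting estimators have polynomially bounded second moments because $\|h\|_4\le1$.

Let $Z$ have columns $z_a\in V^\perp$. By Cauchy–Schwarz,
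$$\langle B,Z\rangle^2\le\sum_a\|Y_1[z_a]\|^2\le\frac{\|Z\|_F^2}{t},\qquad\langle Z,MZ\rangle^2\le\sum_{a,b}\|Y_2[z_a,z_b]\|^2\le\frac{\|Z\|_F^4}{t}.\qquad∎$$

Let $\widehat J,\widehat B,\widehat M$ be the estimates, and let $\widehat C$ be the estimate of $C$ plus $\delta I$. Call the estimates *accurate* if all four errors are at most $\delta$. In that case $C\preceq\widehat C\preceq C+2\delta I$.

Consider the following semidefinite program, where $\mathrm{tr}_{V^\perp}$ is the partial trace:
$$\max\ \langle\widehat M,X\rangle\quad\text{subject to}\quad0\preceq X\preceq I/t,\quad\mathrm{tr}_{V^\perp}X=I_r.$$
The last constraint says that $Z\sim\mathcal N(0,X)$ has $\mathbf EZ^\top Z=I_r$. The point $I/\dim V^\perp$ is strictly feasible. The dual minimizes $\mathrm{tr}\,\Theta+\frac1t\mathrm{tr}(\widehat M-I\otimes\Theta)_+$ over symmetric $r\times r$ matrices $\Theta$. In polynomial time we can therefore find a feasible $X$ and a $\Theta$ such that
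$$\mathrm{tr}\,\Theta+\frac{\mathrm{tr}\,\Lambda}{t}\le\langle\widehat M,X\rangle+\frac1t,\qquad\text{where }\Lambda=(\widehat M-I\otimes\Theta)_+.\tag{3}$$

### 6.2 Progress or Random Completion

Throughout this subsection, assume that the estimates are accurate and that $\|J\|_{\rm op}\le1/t$. Fix an $r$-frame $U$ in $V^\perp$, unknown to the algorithm. The *gain* of a subspace $S\subseteq V^\perp$ is $\|P_SU\|_F^2$. The column span of a nonzero matrix $Z$ has gain at least $\langle Z,U\rangle^2/\|Z\|_F^2$.

**Lemma 6.3 (Linear Term).** *If $F_1(U)>2/t$, the column span of $\widehat B$ has gain at least $1/t$.*

*Proof.* We have $\langle\widehat B,U\rangle\ge2/t-\delta\sqrt k\ge1.5/t$ and $\|\widehat B\|_F\le t^{-1/2}+\delta\le1.5\,t^{-1/2}$. ∎

**Lemma 6.4 (Quadratic Term).** *Suppose $\langle U,\Lambda U\rangle>\mathrm{tr}\,\Lambda/t$. With probability at least $1/5$, the column span of $Z\sim\mathcal N(0,\Lambda)$ has gain at least $1/(10t)$.*

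*Proof.* The Gaussian $\langle Z,U\rangle$ satisfies $\langle Z,U\rangle^2\ge\langle U,\Lambda U\rangle$ with probability at least $0.3$. By Markov's inequality, $\|Z\|_F^2\le10\,\mathrm{tr}\,\Lambda$ with probability at least $0.9$. ∎

The next lemma handles all the remaining degrees at once. Put $\eta=6\sqrt k/t\le1$ and $\tau=\eta(1+\ln t)$.

**Lemma 6.5 (Higher-Order Terms).** *Suppose $\sum_{j\ge3}F_j(U)>k\tau$. Then there is $n\in\{1,\dots,t\}$ with the following property. Draw a symmetric matrix $Z\sim\mathcal N(0,\widehat C)$, and let $S$ be spanned by the eigenvectors of its $n$ eigenvalues of largest absolute value. With probability at least $e^{-O(n\ell)}$, the gain of $S$ is at least $n/(8t)$.*

*Proof.* **Step 1: a hidden matrix.** We construct a symmetric matrix $D$ and a unit vector $u$ in the span of $U$ such that
$$|u^\top Du|>\tau,\qquad\|D\|_F^2\le k/t,\qquad D=\widehat C^{1/2}E\ \text{ with }\|E\|_F\le1.\tag{4}$$
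Let $u_1,\dots,u_r$ be the columns of $U$. For $a,b\le r$, define the sequence $\Phi^{ab}=(U^{\otimes(j-2)}h_j[e_a,e_b])_{j\ge3}$. Then $\sum_{a,b}\|\Phi^{ab}\|^2\le1$, so $\sum_{a,b}\|\Phi^{ab}\|\le k$. Moreover,
$$\sum_{j\ge3}F_j(U)=\sum_{a,b}\sum_{j\ge3}\langle Y_j[u_a,u_b],\Phi_j^{ab}\rangle.$$
Hence some pair $(a,b)$ contributes more than $\tau\|\Phi^{ab}\|$. Let $\Phi=\Phi^{ab}/\|\Phi^{ab}\|$, and define $D$ by
$$\langle D,N\rangle=\sum_{j\ge3}\langle Y_j[N],\Phi_j\rangle\quad\text{for all symmetric }N\text{ over }V^\perp.$$

Since $u_a^\top Du_b>\tau$, the compression of $D$ to the span of $U$ has an eigenvalue exceeding $\tau$ in absolute value. Let $u$ be a corresponding unit eigenvector.

Each $\Phi_j$ has at least one index, and its indices lie in the span of $U$. Therefore
$$\langle D,N\rangle=\sum_{j\ge3}\sum_{c\le r}\langle Y_j[u_c][N],\Phi_j[u_c]\rangle\le\|N\|_F\Big(\sum_cu_c^\top Ju_c\Big)^{1/2}\le\|N\|_F\sqrt{k/t}.$$
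This proves the second part of (4). The third follows from $\langle D,N\rangle^2\le\langle N,CN\rangle\le\langle N,\widehat CN\rangle$.

**Step 2: choosing $n$.** Let $P_\lambda$ project onto the eigenvectors of $D$ whose eigenvalues have absolute value at least $\lambda$. Since $\|D\|_{\rm op}\le1$,
$$\tau<\int_0^1|P_\lambda u|^2\,d\lambda.$$
If $\lambda|P_\lambda u|^2<\eta$ for all $\lambda\in(0,1]$, the integral would be at most $\eta+\eta\ln(1/\eta)\le\tau$. So there is $\lambda\in(0,1]$ for which $m=|P_\lambda u|^2$ satisfies $\lambda m\ge\eta$. In particular, $m\ge1/t$.

Set $n=\lceil mt\rceil\le\min(t,2mt)$ and $\nu=\sqrt{k/(tn)}$. Then
$$\frac{3\nu}{\lambda}\le\frac{3\sqrt k}{t\sqrt m}\cdot\frac m\eta=\frac{\sqrt m}{2}.\tag{5}$$

**Step 3: the lucky event.** By (1) and $\widehat C\preceq C+2\delta I$, we have $\mathbf EZ^2\preceq J+2\delta d\,I$. So $\mathbf EZ^2$ has operator norm at most $2/t$ and trace at most $2$. With $p=\lceil\ln t\rceil$, Fact 4.1(4) gives $\mathbf E\,\mathrm{tr}Z^{2p}\le t(4p/t)^p$. By Markov's inequality,
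$$\Pr[\|Z\|_{\rm op}\le\Delta]\ge1/2,\qquad\text{where }\Delta=7\sqrt{p/t}.$$
Let $\theta=\Delta/\nu$, so that $\theta^2=49pn/k=O(n\ell)$. Write $Z=\widehat C^{1/2}G$ and apply Fact 4.1(3) with the shift $\theta E$. With probability at least $\frac12e^{-\theta^2/2}$,
$$\|Z/\theta-D\|_{\rm op}\le\nu.$$

**Step 4: the gain.** Assume this event. By (4), the $(n+1)$-st singular value of $D$ is at most $\nu$. That of $Z/\theta$ is therefore at most $2\nu$. Hence $u'=u-P_Su$ satisfies $|Du'|\le3\nu$, and so $|P_\lambda u'|\le3\nu/\lambda$. By (5),
$$\sqrt m=|P_\lambda u|\le|P_Su|+\sqrt m/2.$$
The gain is thus at least $|P_Su|^2\ge m/4\ge n/(8t)$. ∎

**Lemma 6.6 (Random Completion).** *Suppose that the hypotheses of Lemmas 6.3, 6.4 and 6.5 all fail. Draw $Z\sim\mathcal N(0,X)$, and let $\widetilde U$ be a polar factor of $Z$ in $V^\perp$, multiplied by an independent random sign. Then*
$$\mathbf EF(A+\widetilde UQ)\ge F(A+UQ)-\epsilon/4.$$

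*Proof.* Multiply $Z$ by the same sign, which does not change its law. By Fact 4.1(2), each entry of $Z^\top Z$ has variance at most $4/t$. Also $|s-1|\le|s^2-1|$ for $s\ge0$. Hence
$$\|\widetilde U-Z\|_F\le\|Z^\top Z-I\|_F,\qquad\mathbf E\|Z^\top Z-I\|_F^2\le4k^2/t.\tag{6}$$

*Odd degrees.* By symmetry, $\mathbf EF_j(\widetilde U)=0$ for odd $j$.

*Degree two.* Since $U^\top U=I$ and the hypothesis of Lemma 6.4 fails, (3) gives
$$\langle U,\widehat MU\rangle\le\mathrm{tr}\,\Theta+\langle U,\Lambda U\rangle\le\langle\widehat M,X\rangle+1/t.$$
Replacing $\widehat M$ by $M$ changes each end by at most $k\delta\le1/t$. So $\mathbf E\langle Z,MZ\rangle\ge F_2(U)-3/t$. By Lemma 6.2 and (6),
$$\mathbf E\big|F_2(\widetilde U)-\langle Z,MZ\rangle\big|\le t^{-1/2}\,\mathbf E\big[\|\widetilde U-Z\|_F(\|\widetilde U\|_F+\|Z\|_F)\big]\le4k^{3/2}/t.$$

*Degrees at least four.* Let $(Z',\widetilde U')$ be an independent copy, and put $\omega=\|\widetilde U^\top\widetilde U'\|_{\rm op}\le1$. By (6),
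$$\omega\le\|\widetilde U^\top Z'\|_F+\|Z'^\top Z'-I\|_F.$$
Given $\widetilde U$, every entry of these two matrices is a polynomial of degree at most two in $Z'$, with second moment at most $4/t$. Fact 4.1(1) and Minkowski's inequality give $(\mathbf E\omega^4)^{1/2}=O(k^2/t)$. For $j\ge4$,
$$\|\mathbf E\,\widetilde U^{\otimes j}h_j\|^2=\mathbf E\langle h_j,(\widetilde U^\top\widetilde U')^{\otimes j}h_j\rangle\le\|h_j\|^2\,\mathbf E\omega^4.$$
Since $\sum_j\|Y_j\|\|h_j\|\le1$, it follows that $\sum_{j\ge4}|\mathbf EF_j(\widetilde U)|=O(k^2/t)$.

Together, these bounds give $\mathbf EF(A+\widetilde UQ)\ge F_0+F_2(U)-O(k^2/t)$. The hypotheses of Lemmas 6.3 and 6.5 fail, so $F(A+UQ)\le F_0+F_2(U)+2/t+k\tau$. The total loss is $O(k^2\ln t/t)$, which is at most $\epsilon/4$ for large $C_0$. ∎

### 6.3 Proof of Proposition 6.1

Let
$$\Psi_0=\big\lceil2t\ln(1/\rho^2)+20tk\ln(1+\kappa^{-2})\big\rceil=O(tk\ell).$$
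To *guess* a vector or matrix means to draw its entries uniformly from $[-1,1]$.

If $d<k\Psi_0+2t$, guess a $d\times k$ matrix and output its polar factor. The guess is within $\kappa$ of $W^*$ with probability $e^{-O(dk\ell)}\ge e^{-O(k^5\ell^3/\epsilon)}$, and (2) finishes the proof. For larger $d$ we use the following procedure.

> **Algorithm 1.** Start with $V=\{0\}$ and $A_0=0$. Repeat for at most $\Psi_0+1$ rounds.
>
> 1. Draw $r$ uniformly from $\{0,\dots,k\}$ and guess $Q_0\in\mathbb R^{r\times k}$. Let $\Sigma=A_0^\top A_0+Q_0^\top Q_0$, $A=A_0\Sigma^{-1/2}$ and $Q=Q_0\Sigma^{-1/2}$. If $r=0$, output $A$.
> 2. Compute $\widehat J,\widehat C,\widehat B,\widehat M$, and the matrices $X,\Lambda$ of (3).
> 3. Choose one of five moves uniformly:
>    - (a) let $S$ be spanned by a top eigenvector of $\widehat J$;
>    - (b) let $S$ be the column span of $\widehat B$;
>    - (c) let $S$ be the column span of a draw from $\mathcal N(0,\Lambda)$;
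>    - (d) draw $n$ uniformly from $\{1,\dots,t\}$ and form $S$ as in Lemma 6.5;
>    - (e) draw $\widetilde U$ as in Lemma 6.6 and output $A+\widetilde UQ$.
> 4. For each $v$ in an orthonormal basis of $S$, guess $a_v\in\mathbb R^k$ and add $va_v^\top$ to $A_0$. Replace $V$ by $V+S$.
>
> Abort if a step is undefined or if $\dim V>k\Psi_0$.

The algorithm runs in polynomial time, and every round starts with $\dim V^\perp\ge2t$.

**The Potential.** Let $R=P_{V^\perp}W^*$ and define
$$\Psi(V)=2t\,\mathcal H(V)+20t\ln\det(I+\kappa^{-2}R^\top R).$$
Both terms are nonnegative, and neither increases as $V$ grows. By Lemma 5.3, $\Psi(\{0\})\le\Psi_0$.

Let $s_i$ and $u_i$ be the singular values and left singular vectors of $R$. Let $U$ be the frame formed by the $u_i$ with $s_i\ge\kappa$. Adding $S\subseteq V^\perp$ to $V$ subtracts $R^\top P_SR$ from $R^\top R$. By concavity of $\ln\det$,
$$\Psi(V)-\Psi(V+S)\ge20t\sum_i\frac{s_i^2}{\kappa^2+s_i^2}|P_Su_i|^2\ge10t\,\|P_SU\|_F^2.\tag{7}$$

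Call a state *good* if:

- every guess so far satisfies $|a_v-W^{*\top}v|\le\kappa/\sqrt{k\Psi_0}$;
- at most $\Psi_0-\Psi(V)$ rounds have been completed;
- $\dim V\le k(\Psi_0-\Psi(V))$.

The initial state is good. Every good state satisfies $\|A_0-P_VW^*\|_F\le\kappa$.

**One Round.** Start from a good state. With probability $e^{-O(k^2\ell)}$, Step 1 chooses $r$ equal to the number of columns of $U$, and $Q_0$ within $\kappa$ of $U^\top W^*$ in Frobenius norm. Then $\|A_0+UQ_0-W^*\|_{\rm op}\le3\kappa$.

The Gram matrix of $A_0+UQ_0$ is $\Sigma$, so its polar factor is $A+UQ$. This frame is within $6\kappa$ of $W^*$, and (2) gives
$$F(A+UQ)\ge F(W^*)-\epsilon/4.\tag{8}$$
If $r=0$, the run succeeds. Otherwise the estimates are accurate with probability at least $0.8$. Condition on this, and take the first of the following cases that applies.

1. If $\|J\|_{\rm op}>1/t$, move (a) finds $v$ with $v^\top Jv\ge1/t-2\delta\ge1/(2t)$. By Lemma 5.3, $\Psi$ drops by at least $1$.
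2. If the hypothesis of Lemma 6.3 or 6.4 holds, then by (7), move (b) or (c) lowers $\Psi$ by at least $1$ with probability at least $1/5$.
3. If the hypothesis of Lemma 6.5 holds, let $n$ be the integer it provides. By (7), with probability $e^{-O(n\ell)}$, move (d) picks this $n$ and lowers $\Psi$ by at least $n$.
4. Otherwise, by Lemma 6.6 and (8), the output of move (e) has expected value at least $F(W^*)-\epsilon/2$. Since $|F|\le1$, it succeeds with probability at least $\epsilon/6$.

Set $n=1$ in the first two cases. In each of the first three cases, $\dim S\le kn$. So all guesses in Step 4 are precise enough with probability $e^{-O(k^2n\ell)}$.

Hence there is $K=O(k^2\ell)$ with the following property. With probability at least $e^{-K}$, Steps 1 and 2 either succeed outright or reach one of two situations:

- the rest of the round succeeds with probability at least $e^{-K}$;
- for some $n\ge1$, with probability at least $e^{-Kn}$, the round ends in a good state whose potential is lower by at least $n$.

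By induction on $\lfloor\Psi(V)\rfloor$, a run from a good state succeeds with probability at least $\exp(-2K(1+\Psi(V)))$. Finally, $K\Psi_0=O(tk^3\ell^2)=O(k^5\ell^3/\epsilon)$. ∎

### 6.4 Proof of Theorem 1.2

Let $\bar y$ be $y$ clipped to $[-1/\epsilon,1/\epsilon]$. Since $\|y\|_4\le1$, we have $\|\bar y\|\le1$ and $\|y-\bar y\|\le\epsilon$. Define $F$ using $\psi=T_\rho\bar y$. The operator $T_\rho$ is self-adjoint and $T_\rho(g_W)=(T_\rho g)_W$. Thus
$$|F(W)-\langle y,g_W\rangle|\le2\epsilon\quad\text{for every frame }W.$$
The loss is $\|y\|^2+\|g\|^2-2\langle y,g_W\rangle$, and only its last term depends on $W$. So a successful run of Proposition 6.1 has loss at most $\|y-g_{W^*}\|^2+10\epsilon$.

For each $g\in\mathcal G$, perform $\exp(O(k^5\ell^3/\epsilon))$ independent runs. With probability $0.95$, one of the resulting $N$ candidates has excess loss $O(\epsilon)$. The squared error of each candidate on a random example has variance $O(1)$. Median-of-means on $O(\epsilon^{-2}\log N)$ fresh examples therefore estimates all the losses within $\epsilon$, with probability $0.95$. Output the candidate with the smallest estimate. ∎

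### 6.5 Applications of Theorem 1.2

*Proof of Corollary 1.3.* A function of $k$ halfspaces has the form $g_W$, where $g$ is the same Boolean function of $k$ halfspaces in $\min(k,d)$ dimensions. Conversely, every such $g_W$ belongs to the class.

Round the unit normals and the thresholds to precision $\epsilon/k$, truncating thresholds at $O(\sqrt{\log(k/\epsilon)})$. This changes $g$ on a set of measure $O(\epsilon)$. It leaves $(k/\epsilon)^{O(k^2)}$ links for each truth table, and there are at most $2^{2^k}$ truth tables.

A halfspace separates $x$ from $\bar\rho x+\rho z$ with probability $O(\rho)$. Hence $\|g-T_\rho g\|^2=O(k\rho)$. Apply Theorem 1.2 with $\rho=\Theta(\epsilon^2/k)$, and rescale $\epsilon$. ∎

*Proof of Corollary 1.4.* For a network with $k$ first-layer units, express their weight vectors in a frame whose span contains them. The link is then an $O(1)$-Lipschitz network with $O(1)$ bounded parameters. A net of these parameters gives an $\epsilon$-net in $L_2$ of size $\mathrm{poly}(1/\epsilon)$.

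For single-index models, absorb $|w|$ into the link. Use piecewise linear links with slopes $\pm1$ on a grid of spacing $\epsilon$, constant outside $|s|\le O(\sqrt{\log(1/\epsilon)})$, and with $g(0)$ on an $\epsilon$-grid. They form an $O(\epsilon)$-net of size $2^{\widetilde O(1/\epsilon)}$.

In both cases $\|g\|_4=O(1)$ and $\|g-T_\rho g\|=O(\rho)$. Scale the labels and links by a constant, and apply Theorem 1.2 with $\rho=\Theta(\epsilon)$. ∎

## 7 Tight Hardness of Proper Learning for Halfspaces and ReLUs

We now prove Theorem 1.6. Suppose a proper learner runs in time $\mathrm{poly}(d)\,2^{(1/\epsilon)^{1-c}}$. We solve tensor PCA for every fixed $\gamma\in(0,1/4)$ by calling it with $d=n+1$ and $\epsilon=1/n$. Repeating the learner and keeping the best hypothesis gives excess error $O(1/n)$ with probability $1-o(1)$. The total time is $2^{O(n^{1-c})}$, contradicting Hypothesis 1.5.

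With probability $1-o(1)$, we have $\|\mathbf T\|_F\le2n^{3/2}$ and, by a standard net argument, $\max_{|w|\le1}|\langle\mathbf G,w^{\otimes3}\rangle|=O(\sqrt n)$. Assume both, and put
$$q(w)=\frac{\langle\mathbf T,w^{\otimes3}\rangle}{2n^{3/2}}.$$
In the null case, $|q(w)|=O(1/n)$ on the unit ball. In the planted case, $q(v)=\Omega(n^{\gamma-1})$.

Let $P(x)$ be the polynomial whose only Hermite component is the symmetrization of $\mathbf T/(2n^{3/2})$. Then $\|P\|\le1$. Write points of $\mathbb R^{n+1}$ as $(x_0,x)$. Let $g=\sum_jc_jH_j$ be a link expanded in normalized Hermite polynomials, and let $(w_0,w)$ be a unit vector. By (H3), $f=g(w_0x_0+w\cdot x)$ satisfies
$$\langle P,f\rangle=c_3q(w),\qquad\langle x_0P,f\rangle=2c_4w_0q(w),\qquad\langle H_j(x_0),f\rangle=c_jw_0^j.\tag{9}$$

**Halfspaces.** Let $L=\ln^2n$, and let $p$ be $P/L$ clipped to $[-1,1]$. By Fact 4.1(1), $\|p-P/L\|_1=n^{-\omega(1)}$. Define Boolean labels by
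$$y(x_0,x)=1\iff\mathrm{frac}(n^2x_0)<\frac{1+p(x)}2.$$
Queries to $y$ can be answered in polynomial time.

For fixed $x$, the function $y-p$ of $x_0$ has period $n^{-2}$ and mean zero over a period. So it has a primitive bounded by $2n^{-2}$. For any halfspace $f$, the product of $f(\cdot,x)$ with the Gaussian density has total variation $O(1)$. Integration by parts gives $|\langle y-p,f\rangle|=O(n^{-2})$. By (9),
$$\langle y,f\rangle=c_3q(w)/L+O(n^{-2}),\qquad|c_3|\le1.$$

In the null case, every halfspace has correlation $O(1/n)$ with $y$. The sign function has $c_3\ne0$, so in the planted case one of $\pm\mathrm{sign}(v\cdot x)$ has correlation $\Omega(n^{\gamma-1}/L)$. The learner's output then has correlation of this order too. We distinguish the cases by estimating its correlation to accuracy $1/n$ and comparing with $n^{\gamma/2-1}$.

**ReLUs.** The ReLU has $c_1=1/2$, $c_2=1/(2\sqrt\pi)$ and $c_4=-1/\sqrt{48\pi}$. Set
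$$y(x_0,x)=\alpha\big(x_0-\sqrt\pi\,H_2(x_0)+x_0P(x)\big),$$
where the absolute constant $\alpha>0$ is small enough that $\|y\|_4\le1/2$, by Fact 4.1(1). For a unit vector $(w_0,w)$, (9) gives
$$\langle y,\mathrm{ReLU}(w_0x_0+w\cdot x)\rangle=\alpha\Big(\frac{w_0-w_0^2}{2}+2c_4w_0q(w)\Big).$$
Let $\mu\in[0,1/2]$ be the maximum of this expression. In the null case, $\mu\le\alpha/8+O(1/n)$. In the planted case, taking $w_0=1/2$ and $w=-\frac{\sqrt3}{2}v$ shows that $\mu\ge\alpha/8+\Omega(n^{\gamma-1})$.

A ReLU $f$ whose weight vector has length $s$ satisfies $\|f\|^2=s^2/2$. Therefore
$$\max_f\big(\|y\|^2-\|y-f\|^2\big)=\max_{0\le s\le1}(2s\mu-s^2/2)=2\mu^2.$$
This is at most $\alpha^2/32+O(1/n)$ in the null case, and at least $\alpha^2/32+\Omega(n^{\gamma-1})$ in the planted case. Estimating $\|y\|^2-\|y-f\|^2$ to accuracy $1/n$ for the learner's output distinguishes the two. ∎

## References

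- [BBK+25] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang. Learning the closest product state. STOC 2025.
- [BGL17] V. Bhattiprolu, V. Guruswami, E. Lee. Sum-of-squares certificates for maxima of random tensors on the sphere. RANDOM 2017.
- [BH15] F. Brandão, A. Harrow. Estimating operator norms using covering nets. arXiv:1509.05065.
- [BKS15] B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC 2015.
- [Buc01] A. Buchholz. Operator Khintchine inequality in non-commutative probability. Math. Ann., 2001.
- [DKKTZ21] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. COLT 2021.
- [DKKTZ23] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostically learning multi-index models with queries. arXiv:2312.16616; FOCS 2024.
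- [DKPZ21] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT 2021.
- [DMN21] A. De, E. Mossel, J. Neeman. Robust testing of low-dimensional functions. STOC 2021.
- [FKKV05] W. Fernandez de la Vega, R. Kannan, M. Karpinski, S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. STOC 2005.
- [HM89] S. Hart, A. Mas-Colell. Potential, value, and consistency. Econometrica, 1989.
- [JWX26] F. G. Jeronimo, P. Wu, H. Xu. Optimal quantum de Finetti theorems via argmax rounding. arXiv:2608.02590.
- [KKMS08] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. SIAM J. Comput., 2008.
- [KWB19] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
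- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [MSS16] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS 2016.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [RM14] E. Richard, A. Montanari. A statistical model for tensor PCA. NeurIPS 2014.
- [Sub21] E. Subag. Following the ground states of full-RSB spherical spin glasses. Comm. Pure Appl. Math., 2021.
- [TV26] S. Tikhonov, A. Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594.
- [WEM19] A. Wein, A. El Alaoui, C. Moore. The Kikuchi hierarchy and tensor PCA. FOCS 2019.
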